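# Implicit Regularization for Instance-Optimal Linear Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on the unpenalized least squares loss under the parametrization $w=u\odot u-v\odot v$, for linear regression with i.i.d. standard Gaussian covariates and Gaussian noise. We compare it, signal by signal, with an oracle that knows the magnitudes of all $d$ coefficients and lacks only their positions and signs. No estimator that is equivariant under signed permutations of the features beats this oracle.

For every signal, sparse or not, we show that some initialization size and stopping time let gradient flow with $C_\delta(n\log(e+\mathrm{SNR})+\log d)$ samples explain a $1-\delta$ fraction of the out-of-sample variance that the oracle explains with $n$ samples. This holds however small that variance is. The risk of the flow is also within a factor $1+\delta$ of the larger of the oracle's risk and that of oracle least squares. The two hyperparameters depend on the instance but not on the data.

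The factor $\log(e+\mathrm{SNR})$ is necessary. The result fails in the limits of vanishing and of infinite initialization, even for 1-sparse signals.

## 1 Introduction

A learning algorithm that is given no information about individual features should treat them alike: permuting the columns of the design, or flipping their signs, should act on its output in the same way. Ridge regression, the lasso, best subset selection and Bayes rules for symmetric i.i.d. priors all have this property. So does gradient descent on $w=u\odot u-v\odot v$ started from $u_0=v_0=\alpha\mathbf 1$.

Vaškevičius, Kanade and Rebeschini [1] proved that this last algorithm, stopped early, is minimax optimal for sparse regression under a restricted isometry assumption. They also found that it adapts to the instance: once all nonzero coefficients clear the noise level, its error no longer depends on the dimension.

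It is natural to ask how far this adaptivity goes. If every coefficient of a $k$-sparse signal is below $\sigma\sqrt{\log(d)/n}$, the zero vector already attains the rate $k\sigma^2\log(d)/n$, so that rate does not show that anything has been learned. It is also silent on signals that mix a few large coefficients with many small ones. In such problems the ranking of the classical estimators changes with the signal-to-noise ratio [2, 3].

We therefore ask: *is there any signal on which some symmetric algorithm does much better than early-stopped gradient descent?*

### 1.1 Our Contributions

For isotropic Gaussian design and gradient flow tuned to the instance, we show that the answer is no, apart from two losses that we prove unavoidable.

Our benchmark is the best symmetric estimator for the given signal. It may use all $d$ coefficient magnitudes and unlimited computation. Theorem 1 shows that gradient flow, which has two scalar hyperparameters, matches it after the sample size is multiplied by $O(\log(e+\mathrm{SNR}))$, provided $n\ge\log d$. The match is multiplicative in explained variance. It is also multiplicative in risk, down to the error of oracle least squares. No sparsity, minimum signal strength or relation of the form $n\gtrsim k\log d$ is assumed.

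Theorem 2 shows that the logarithmic factor cannot be reduced. Theorem 3 shows that the initialization must be tuned and cannot simply be sent to zero. The two limits in which this model is usually studied each lose an unbounded factor in sample size on some 1-sparse signals.

The main technical step is an analysis of the flow at finite initialization on coefficients that are too weak to be selected. There the initialization plays the role of a prior inclusion probability, and the stopping time plays the role of a prior signal strength.

### 1.2 Related Work

**Implicit Regularization/Bias.** Sparse recovery by early stopping is analyzed in [1, 4, 5] under restricted isometry or incoherence. The initialization interpolates between $\ell_1$ and $\ell_2$ biases [6]. Its vanishing limit [7] is the inverse scale space flow, studied statistically in [8]. For that limit and Gaussian design, [9] obtains the oracle rate for strong $k$-sparse signals from $n\gtrsim k^2+k\log d$ samples. Minimax bounds for early-stopped mirror descent over convex bodies appear in [10]. Instance-wise comparisons of gradient descent with ridge regression and other spectral methods appear in [11, 12]. We adopt that style of comparison, with all symmetric estimators as competitors.

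**Weak Signals.** The closest work on coefficients below the noise level is by Ghosh, Guo, Weng and Maleki [3]. They expand the minimax risk of sparse Gaussian regression to second order. Ridge regression is optimal at low signal strength and an elastic net is nearly optimal at moderate strength, while best subset selection fails in both regimes. The quantity $k^2e^{\mu^2}/d$ behind our Proposition 4 appears there. Their results are asymptotic, concern the worst case over a sparse class, and have sharper constants than ours. Our result is non-asymptotic and covers each signal with a single algorithm.

**Compound Decisions.** The permutation oracle goes back to Robbins [13]. In the Gaussian sequence model, empirical Bayes methods compete with it up to an additive regret [14, 15]. An additive bound is uninformative once the oracle's gain over zero falls below the regret, whereas ours is multiplicative.

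## 2 Model and Algorithms

We observe $y=Xw^\star+\xi$. The matrix $X$ has $d$ columns and i.i.d. $\mathcal N(0,1)$ entries, $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$. Let $m_1\ge\dots\ge m_d$ be the sorted magnitudes of $w^\star\neq0$. Define
$$H_k=\sum_{i\le k}m_i^2,\qquad V_k=\sum_{i>k}m_i^2,\qquad \ell_k=\log\frac{ed}k,\qquad \phi(k)=k\ell_k,\qquad L=\log\Big(e+\frac{\|w^\star\|^2}{\sigma^2}\Big),$$
with $\phi(0)=0$. Norms are Euclidean or operator norms. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants, and subscripts indicate any other dependence.

The *risk* of an estimator is $\mathbb E\|\hat w-w^\star\|^2$. Its *gain* is $\|w^\star\|^2$ minus its risk, which is the variance of a fresh response that it explains.

**Definition 1 (Benchmarks).** Let $R_n^{\rm perm}$ be the Bayes risk from $n$ samples when the signal is a uniformly random signed permutation of $w^\star$. Let $G_n^{\rm perm}=\|w^\star\|^2-R_n^{\rm perm}$, and let
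$$R_n^{\rm LS}=\min_{0\le k\le n\wedge d}\{V_k+k\sigma^2/n\}.$$

An estimator that is equivariant under signed permutations has the same risk at every signed permutation of $w^\star$. Its risk is therefore at least $R_n^{\rm perm}$, even if it was designed for $w^\star$. Least squares on any fixed set of at most $n$ features has risk at least $R^{\rm LS}_n$.

**Algorithm 1.** Given $N$ samples, run gradient flow on $\|X(u\odot u-v\odot v)-y\|^2/N$ from $u_0=v_0=\alpha\mathbf 1$. Return $w_t=u_t\odot u_t-v_t\odot v_t$.

Put $A=X/\sqrt N$, $b=y/\sqrt N$, $a=2\alpha^2$ and $f=a\sinh$, applied coordinate-wise. Integrating the equations for $\log u$ and $\log v$, and rescaling time by a factor of 8, gives
$$w_t=f(\theta_t),\qquad\theta_t=A^{\mathsf T}q_t,\qquad\dot q_t=b-Aw_t,\qquad q_0=0.\tag{1}$$

Let $R_N^{\rm GF}$ be the infimum of the risk of $w_t$ over deterministic $\alpha>0$ and $t\ge0$. Let $G_N^{\rm GF}=\|w^\star\|^2-R_N^{\rm GF}\ge0$. We write $w^\circ_T=\lim_{a\to0}w_{T\log(1/a)}$ and $w_s^\infty=\lim_{a\to\infty}w_{s/a}$ for the two limiting flows, described in Appendix A.

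## 3 Main Results

All results concern the Gaussian model of Section 2.

**Theorem 1 (Instance Optimality).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for all $d,n\ge1$, $\sigma>0$ and $w^\star\in\mathbb R^d\setminus\{0\}$. If $N\ge C_\delta(nL+\log d)$, then*
$$\text{(a)}\quad G_N^{\rm GF}\ge(1-\delta)\,G_n^{\rm perm},\qquad\qquad\text{(b)}\quad R_N^{\rm GF}\le(1+\delta)\max\{R_n^{\rm perm},R_n^{\rm LS}\}.$$

Part (a) is the stronger statement for hard problems, where the gain may be as small as a power of $1/d$. Part (b) is the stronger statement for easy ones. For a $k$-sparse signal with $k\le n$ we have $R_n^{\rm LS}\le k\sigma^2/n$, so (b) gives a dimension-free rate whenever the permutation oracle attains one.

The term $R_n^{\rm LS}$ cannot be dropped. For $d=1$ the oracle only has to determine a sign, so its risk is exponentially small in $n$. The flow stays between zero and the least squares estimate, so its risk is at least $c\sigma^2/N$ for large $N$.

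The factor $L$ cannot be dropped either.

**Theorem 2 (Necessity of the Logarithmic Factor).** *Let $s$ be a sufficiently large integer and let $k$ be sufficiently large given $s$. Take $d=sk$, $n=4k$, $\sigma^2=1/s$, and $w^\star$ with $k$ entries equal to $k^{-1/2}$ and all others zero. Then $\max\{R_n^{\rm perm},R_n^{\rm LS}\}\le1/50$, but $R_N^{\rm GF}\ge1/5$ for every $N\le nL/500$.*

The last result shows that Theorem 1(a) is false for both limiting flows.

**Theorem 3 (Necessity of Intermediate Initialization).** *For every $K\ge1$ there are $d$, $n\ge\log d$, $\sigma$ and a 1-sparse $w^\star$ with $\|w^\star\|\le\sigma$ such that the following holds. For all $N\in[n,Kn]$ and all deterministic $T$ and $s$, the gains of $w_T^\circ$ and $w_s^\infty$ are at most $G_n^{\rm perm}/K$.*

## 4 Proof Sketch

We begin with a heuristic, which the proofs do not use. Suppose $A^{\mathsf T}A=I$ and let $z=A^{\mathsf T}b$. Until a coordinate saturates, (1) gives $w_{t,i}\approx a\sinh(tz_i)$. Now suppose each coefficient equals $\pm\gamma$ with total probability $\epsilon$ and is zero otherwise. At unit noise, the posterior mean is
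$$\frac{\epsilon\gamma e^{-N\gamma^2/2}\sinh(N\gamma z_i)}{1-\epsilon+\epsilon e^{-N\gamma^2/2}\cosh(N\gamma z_i)}.$$
For rare and weak signals the denominator is close to one, and the two expressions agree for suitable $a$ and $t$. For strong signals, saturation makes the flow behave like least squares on a selected set.

From now on we rescale so that $\sigma^2+\|w^\star\|^2=1$, which gives $\sigma^{-2}\le e^L$. By equivariance we also take $w_i^\star=m_i$. The flow has three ways of gaining: a linear one, one from strong coefficients, and one from rare weak coefficients.

**Proposition 1.** *$G_N^{\rm GF}\ge\frac16\min\{\|w^\star\|^2,\ N\|w^\star\|^4/d\}$.*

**Proposition 2.** *For $\delta\in(0,1)$ and $1\le k\le d$, we have $G_N^{\rm GF}\ge(1-\delta)H_k-C_\delta\phi(k)/N$.*

**Proposition 3.** *Let $\delta\in(0,1)$, $1\le k\le d$ and $\ell=\ell_k+L$. If $N\ge C_\delta k\ell$ and $m_k^2\ge C_\delta\sigma^2\ell/N$, then $R_N^{\rm GF}\le(1+\delta)V_k+C_\delta k\sigma^2/N$.*

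**Proposition 4.** *Let $\Lambda\ge1$, $N\ge C_\Lambda\log(ed)$ and $0\le k<j\le d$. Suppose that $Nm_i^2\le\Lambda\ell_i$ for all $i>k$, and that $\mu^2:=Nm_j^2\ge C_\Lambda$. Then*
$$G_N^{\rm GF}\ge\frac{j^2}{Nd}\,e^{c_\Lambda\mu^2}-CH_k.$$

The oracle has no other way of gaining.

**Proposition 5.** *Let $K\ge1$. Let $k$ be the largest index with $\phi(k)\le2KnL$ and $m_k^2\ge\sigma^2\ell_k/(Kn)$, or zero if there is none. Then $R_n^{\rm perm}\ge(1-C/K)V_k$.*

**Proposition 6.** *If $0\le k<d$ and $\beta\ge CnL/(\sigma^2+V_k)$, then*
$$G_n^{\rm perm}\le H_k+\frac{18}{\beta(d-k)}\Big(\sum_{i>k}(e^{\beta m_i^2}-1)\Big)^2.$$

Proposition 4 is the delicate one. Its gain can be tiny, while the flow may remove a constant fraction of the training loss and some coordinates may saturate. We compare the flow with copies that each omit one column, following the leave-one-out idea of [16, 17]. The saturated columns span a subspace nearly orthogonal to any other single column, and the unsaturated columns exert only weak feedback. Together these facts decouple the coordinates.

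The appendices contain complete proofs.

## 5 Further Improvements

Our results have three limitations.

1. The hyperparameters are chosen knowing the sorted magnitudes and $\sigma$, as the oracle does. We give no data-driven rule.
2. We analyze the continuous-time flow. Gradient descent approaches it on each dataset as the step size vanishes, but we prove no bound on the number of iterations.
3. The design is isotropic and Gaussian. For a general covariance, signed permutations are no longer symmetries of the problem, and the benchmark itself must change.

## Appendix A: Preliminaries

Write $A_i$ for a column of $A$, $A_J$ for a set of columns, and $A_{-i}$ for all columns except the $i$th. Let $P_J$ be the projection onto the span of $A_J$.

### A.1 Gaussian Matrices

The function $\phi$ is increasing and concave on $[0,d]$. Maximizing $\phi(j)-jx$ over $j$ gives
$$\phi(j)\le jx+de^{-x}\qquad(x\ge0).\tag{2}$$

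Let $\operatorname{dev}(J)$ be the maximum of $\big|\|Ah\|-1\big|$ over unit vectors $h$ supported on $J$. The standard singular value bound [18, Theorem 9.26] gives $\mathbb P(\operatorname{dev}(J)>\sqrt{|J|/N}+r)\le2e^{-Nr^2/2}$.

There are at most $e^{\phi(j)}$ sets of size $j$. By a union bound, for each fixed $S$ there is $\Xi_S\ge0$ with $\mathbb P(\Xi_S>r)\le4e^{-Nr^2/2}$ such that
$$\operatorname{dev}(S\cup F)\le\Xi_S+\sqrt{|S|/N}+3\sqrt{\phi(|F|)/N}\qquad\text{for all }F.\tag{3}$$

For $\varepsilon\le1/100$, let $\mathcal E=\{\Xi_\emptyset\le\varepsilon,\ \big|\|b\|-1\big|\le\varepsilon\}$. Since $b\sim\mathcal N(0,I/N)$, we have $\mathbb P(\mathcal E^c)\le Ce^{-c\varepsilon^2N}$. On $\mathcal E$,
$$\|A_J\|^2\le2.1+18\phi(|J|)/N\qquad\text{for all }J.\tag{4}$$

**Lemma 1.** *Let $x\ge1$ satisfy $de^{-x}\le\varepsilon^2N$, and call $J$ small if $|J|\le\varepsilon^2N/x$. On $\mathcal E$, small sets have $\operatorname{dev}(J)\le6\varepsilon$, and every $J$ with $|J|\le\|A_J\|^2\varepsilon^2N/(4x)$ is small.*

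*Proof.* A small set has $\phi(|J|)\le2\varepsilon^2N$ by (2), so the first claim follows from (3). For the second, (2) and (4) give $\|A_J\|^2\le3+18|J|x/N$. Hence $|J|\le\frac34\varepsilon^2N/x+\frac92\varepsilon^2|J|$. ∎

### A.2 The Flow and Its Limits

The training loss is nonincreasing, so $\|\dot q_t\|\le\|b\|$. Therefore $\sum_i|\theta_{t,i}w_{t,i}|=\langle q_t,Aw_t\rangle\le2t\|b\|^2$, and
$$\|w_t\|_1\le df(\Theta)+2t\|b\|^2/\Theta\qquad\text{for every }\Theta>0.\tag{5}$$

We use the following result of Pesme and Flammarion [7, Theorem 2 and Section 3]. Suppose the columns are in general position, which holds almost surely. Then $w_{T\log(1/a)}\to w^\circ_T$ as $a\to0$, for all $T$ outside a finite set. The limit is piecewise constant, and we take it right-continuous. It satisfies
$$p_T:=A^{\mathsf T}q_T^\circ\in\partial\|w_T^\circ\|_1,\qquad q_T^\circ:=\int_0^T(b-Aw_s^\circ)\,ds.$$

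Let $J_T$ be the support of $w_T^\circ$. On each piece, $p$ is constant on $J_T$, so $Aw_T^\circ=P_{J_T}b$. The residual norm is nonincreasing, so $\|Aw_T^\circ\|$ is nondecreasing. Also $\|w_T^\circ\|_1=\langle q_T^\circ,Aw_T^\circ\rangle\le T\|b\|^2$.

Apply Fubini's theorem and dominated convergence, using (5) with $\Theta=\frac12\log(1/a)$. This shows that $R_N^{\rm GF}$ is at most the risk of $w_T^\circ$ for almost every $T$. By right-continuity it holds for every $T$.

As $a\to\infty$, the equation for $aq_{s/a}$ converges to a linear one. With $\hat\Sigma=A^{\mathsf T}A$, the limit is $w_s^\infty=\int_0^se^{-r\hat\Sigma}A^{\mathsf T}b\,dr$. By (5) with $\Theta=1/a$, the risks converge as well. Rotation invariance gives
$$\text{gain}(w_s^\infty)=\mathbb E\operatorname{tr}\Big[\frac{\|w^\star\|^2}{d}(I-e^{-2s\hat\Sigma})-\frac{\sigma^2}N\hat\Sigma^{+}(I-e^{-s\hat\Sigma})^2\Big].\tag{6}$$

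### A.3 Leaving Out a Column

Let $q^{(i)}$ be the dual path for the data $(A_{-i},b^{(i)})$, where $b^{(i)}=b-m_iA_i$. We use this notation both for the flow and for its limit as $a\to0$. Put $h_i(s)=\langle A_i,q_s^{(i)}\rangle$.

The data $(A_{-i},b^{(i)})$ are independent of $A_i$. Conditionally on them, $h_i$ is a centered Gaussian process. If singletons are small, then on $\mathcal E$ the path $q^{(i)}$ has speed at most $\|b^{(i)}\|\le3$.

## Appendix B: Guarantees for Gradient Flow

### B.1 Proof of Proposition 1

In (6), use $1-e^{-2x}\ge2x-2x^2$ and $1-e^{-x}\le x$. We have $\mathbb E\operatorname{tr}\hat\Sigma=d$ and $\mathbb E\operatorname{tr}\hat\Sigma^2=d(N+d+1)/N$. So the gain is at least $2s\|w^\star\|^2-s^2(2\|w^\star\|^2+4d/N)$. Optimize over $s$. ∎

### B.2 Proof of Proposition 2

Take $\varepsilon$ to be a small multiple of $\delta$. We may assume $N\ge C_\delta\phi(k)$, since otherwise the bound is trivial. Lemma 1 then applies with $x=\ell_k$, and $S=\{1,\dots,k\}$ is small.

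Set $T^2=\varepsilon^2N/(40\ell_k)$, $w=w_T^\circ$, $J=J_T$ and $\gamma=\|Aw\|=\|P_Jb\|$, and work on $\mathcal E$. Since $\|Aw_s^\circ\|\le\gamma$ for $s\le T$, we have $\|P_Jq_T^\circ\|\le2T\gamma$. Hence
$$|J|=\|A_J^{\mathsf T}q_T^\circ\|^2\le4T^2\gamma^2\|A_J\|^2.$$
By Lemma 1, $J$ is small. Therefore $|J|\le5T^2\gamma^2$ and $\|w\|\le(1+7\varepsilon)\gamma$.

Let $z=A^{\mathsf T}b-\|b\|^2w^\star$. Given $b$, each $z_i$ is centered Gaussian with variance at most $\|b\|^2/N$. Put $Y=\sum_iz_i^2\mathbf 1\{|z_i|>\varepsilon/T\}$. Then
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\lesssim de^{-\ell_k}/N\le k/N,\qquad\|z_J\|^2\le5\varepsilon^2\gamma^2+Y.$$
The identity $\|b\|^2\langle w,w^\star\rangle=\gamma^2-\langle z,w\rangle$ now gives
$$2\langle w,w^\star\rangle-\|w\|^2\ge(1-C\varepsilon)\gamma^2-CY/\varepsilon.$$

To bound $\gamma$ from below, note that $TA^{\mathsf T}b=p_T+A^{\mathsf T}\int_0^TAw_s^\circ\,ds$. Restricting to $S$,
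$$\|b\|^2\sqrt{H_k}-\|z_S\|\le\|A_S^{\mathsf T}b\|\le\sqrt k/T+(1+6\varepsilon)\gamma.$$
Thus $\gamma^2\ge(1-C\varepsilon)H_k-C(k/T^2+\|z_S\|^2)/\varepsilon$, and $\mathbb E\|z_S\|^2\le k/N$.

Finally, $\|w\|\le T\|b\|^2$ always holds. So $\mathcal E^c$ costs at most $CNe^{-c\varepsilon^2N}\le C_\delta/N$. ∎

### B.3 Proof of Proposition 3

It suffices to prove the bound with $C\delta$ in place of $\delta$. We use the limiting flow and drop the superscript $\circ$. Take $\varepsilon=1/100$, and $x=\ell$ in Lemma 1.

**Step 1: the stopping time.** Let $\lambda_0^2=\delta V_k/k+K\sigma^2\ell/N$, where $K$ depends only on $\delta$. Consider the values $\lambda=100^{-r}\lambda_0$ for integers $0\le r<1/\delta$. The intervals $(\lambda/4,24\lambda)$ are disjoint. For one of these values, the $m_i$ with $i>k$ that lie in the interval have squares summing to at most $\delta V_k$.

Fix this $\lambda$, and set
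$$T=1/\lambda,\qquad S=\{i:i\le k\text{ or }m_i>\lambda/4\}.$$
Then $|S|\le k+16V_k/\lambda^2\le K_0k$, where $K_0$ depends only on $\delta$ and not on $K$.

Let $\kappa$ be a small absolute constant. Choosing $K$ large, and then $C_\delta$ large, ensures
$$\Gamma^2:=|S|+T^2(\sigma^2+V_k)\le\kappa N/\ell,\qquad|S|^2/N\le k/\ell,\qquad|S|/N\le\delta.$$

If $m_k<24\lambda$, the hypothesis on $m_k$ with $C_\delta\ge1152K$ forces $\lambda_0^2\le2\delta V_k/k$. Whether or not this happens,
$$\sum_{i\in S,\ m_i<24\lambda}m_i^2\lesssim\delta V_k.\tag{7}$$

Let $w_S^\star$ be $w^\star$ set to zero outside $S$, and let $\zeta=b-Aw_S^\star$. Then $\zeta\sim\mathcal N(0,\tilde\sigma^2I/N)$ is independent of $A_S$, with $\tilde\sigma^2\le\sigma^2+V_k$. Add the condition $\|\zeta\|^2\le2\tilde\sigma^2$ to $\mathcal E$.

**Step 2: the dual paths are bounded.** On $\mathcal E$, sets of size at most $2|S|$ are small. A restricted isometry constant of order $2|S|$ below $4/\sqrt{41}$ implies the robust null space property [18, Theorem 6.13]. In particular,
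$$\|h_S\|_1-\|h_{S^c}\|_1\le C\sqrt{|S|}\,\|Ah\|\qquad\text{for all }h.$$
So no hyperplane separates $\{A^{\mathsf T}q:\|q\|\le C\sqrt{|S|}\}$ strictly from $\partial\|w_S^\star\|_1$. Hence some $q'$ with $\|q'\|\lesssim\sqrt{|S|}$ has $A^{\mathsf T}q'\in\partial\|w_S^\star\|_1$.

By monotonicity of the subdifferential,
$$\tfrac{d}{ds}\tfrac12\|q_s-q'\|^2=\langle q_s-q',\zeta\rangle-\langle p_s-A^{\mathsf T}q',w_s-w_S^\star\rangle\le\|q_s-q'\|\|\zeta\|.$$
Thus $\|q_s\|\lesssim\Gamma$ for $s\le T$. For $i\notin S$, the same $q'$ gives $\|q_s^{(i)}\|\lesssim\Gamma$, because $\|\zeta-m_iA_i\|\lesssim\tilde\sigma$.

Since $|J_T|\le\|A_{J_T}\|^2\|q_T\|^2$, the set $J_T$ is small. So $\|w_T\|\le2$ on $\mathcal E$.

**Step 3: few other coordinates are ever used.** Let $F=\bigcup_{s\le T}J_s\setminus S$, and fix $i\notin S$. Until $i$ first enters the support, monotonicity gives $\|q_s-q_s^{(i)}\|\le sm_i\|A_i\|$. On $\mathcal E$ this implies $|p_i(s)-h_i(s)|<1/2$.

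Therefore $i\in F$ implies $\max_{s\le T}|h_i(s)|>1/2$, and hence
$$\int_0^T|\dot h_i|\,\mathbf 1\{|h_i|>1/4\}\,ds\ge\tfrac14.$$
Condition on the data without column $i$, on the event that $q^{(i)}$ has radius $O(\Gamma)$ and speed at most 3. Markov's inequality and Cauchy–Schwarz give
$$\mathbb P(i\in F,\mathcal E)\le\frac{CT}{\sqrt N}e^{-cN/\Gamma^2}\le\frac C\sigma e^{-c\ell/\kappa}\le e^{-6\ell}.\tag{8}$$
By (2) with $x=3\ell$, we get $\mathbb E[\phi(|F|)\mathbf 1_{\mathcal E}]\le ke^{-2\ell}$.

Let $\mathcal E'=\mathcal E\cap\{\phi(|F|)\le\varepsilon^2N\}$. The event $\mathcal E\setminus\mathcal E'$ has probability $O(k\sigma^2/N)$, and the error is bounded on it. The event $\mathcal E^c$ contributes at most $C(1+T^2)e^{-cN}\lesssim\sigma^2/N$ to the risk.

It remains to work on $\mathcal E'$. There $U=S\cup F$ has $\operatorname{dev}(U)\le0.1$.

**Step 4: comparison with least squares on $U$.** Let $\hat w$ be the least squares fit on $U$, and let $\rho_s=A(\hat w-w_s)$. Then $\|\rho_s\|$ is nonincreasing. Since $\langle\dot p_s,w_s\rangle=0$, we also have $\langle\dot p_s,\hat w\rangle=\|\rho_s\|^2$.

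The quantity $D_s=\langle\operatorname{sign}\hat w-p_s,\hat w\rangle\ge0$ therefore satisfies $\dot D_s=-\|\rho_s\|^2$, and
$$D_s\le\langle\operatorname{sign}\hat w-p_s,\hat w-w_s\rangle\le3\sqrt{|U|}\,\|\rho_s\|.$$
It follows that $D_s\le9|U|/s$, so $\int_{T/3}^T\|\rho_s\|^2ds\le27|U|/T$.

For $i\in U$, write $\dot p_i=\hat w_i-w_i+e_i$, where $\|e\|\lesssim\operatorname{dev}(U)\|\rho\|$. Suppose $\hat w_i\ge12\lambda$. Let $s_0$ be the last time in $[T/3,2T/3]$ at which $p_i=1$, or $T/3$ if there is none.

Between $s_0$ and $2T/3$ we have $w_i\le0$, so $\hat w_i\dot p_i\ge(\hat w_i^2-e_i^2)/2$. Either $p_i(s_0)=1$, or the interval has length $T/3$ and $\hat w_i^2T/6\ge2\hat w_i$. In both cases,
$$\hat w_i\big(p_i(T)-p_i(2T/3)\big)\le\hat w_i\big(1-p_i(2T/3)\big)\le\tfrac12\int_{T/3}^{2T/3}e_i^2\,ds.$$
Coordinates with $\hat w_i\le-12\lambda$ are symmetric.

Let $B$ be the set of remaining coordinates of $U$. Summing over $U$,
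$$\int_{2T/3}^T\|\rho_s\|^2ds=\langle\hat w,p_T-p_{2T/3}\rangle\lesssim\frac{\operatorname{dev}(U)^2|U|}T+\|\hat w_B\|\int_{2T/3}^T\|\rho_s\|\,ds.$$
Absorb the last term and use the monotonicity of $\|\rho_s\|$. This gives
$$\|w_T-\hat w\|^2\lesssim\lambda^2\operatorname{dev}(U)^2|U|+\|\hat w_B\|^2.$$

**Step 5: conclusion.** By (7), $\|\hat w_B\|^2\lesssim\|\hat w-w_S^\star\|^2+\delta V_k$. Also $\|\hat w-w_S^\star\|\lesssim\|A_U^{\mathsf T}\zeta\|$. The coordinates outside $U$ contribute at most $V_k$ to the error, so
$$\|w_T-w^\star\|^2-V_k\lesssim\delta V_k+\|A_S^{\mathsf T}\zeta\|^2+\|A_F^{\mathsf T}\zeta\|^2+\lambda^2\big(|S|\operatorname{dev}(U)^2+|F|\big).$$

We bound the expectations on $\mathcal E'$ term by term.

- $\mathbb E\|A_S^{\mathsf T}\zeta\|^2=|S|\tilde\sigma^2/N\le\delta V_k+K_0k\sigma^2/N$.
- For $i\notin S$, the $L^4$ norm of $\langle A_i,\zeta\rangle$ is $O(m_i+\tilde\sigma/\sqrt N)=O(\lambda)$. By (8) and Cauchy–Schwarz, $\|A_F^{\mathsf T}\zeta\|^2$ contributes $O(\lambda^2de^{-3\ell})=O(\lambda^2k/\ell)$.
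- By (3) and Step 3, the last term contributes $O(\lambda^2(|S|^2/N+k/\ell))=O(\lambda^2k/\ell)$.

Since $\lambda^2k/\ell\le\delta V_k+Kk\sigma^2/N$, the proof is complete. ∎

### B.4 Proof of Proposition 4

Write $\ell=\ell_j$ and $g_0=j^2/(Nd)$. We have $\mu^2\le\Lambda\ell$, so $\ell$ is large. We also have $j\mu^2\le N$.

If $k\ge j/2$, then $H_k\ge j\mu^2/(2N)\ge g_0e^{\ell}$, and the claim is trivial for $c_\Lambda\le1/\Lambda$. So assume $k<j/2$.

Let $\varepsilon$ be a small absolute constant. Lemma 1 applies with $x=\ell$, and singletons are small. Let $\gamma$ be a sufficiently small multiple of $1/\Lambda$, and set
$$\tau=\gamma\mu,\qquad t=\tau\sqrt N,\qquad a=\frac j{d\sqrt N}e^{-82\tau^2},\qquad\Theta=\ell/2.$$
For large $C_\Lambda$ we have $\tau\ge1$, and
$$tae^\Theta\le e^{-\ell/2},\qquad tad/N\le\tau e^{-82\tau^2}/\mu^2,\qquad da^2\le g_0.\tag{9}$$
Times $s$ range over $[0,t]$. Pathwise statements are made on $\mathcal E$, where all dual paths stay in the ball $\|q\|\le3t$.

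**Step 1: unsaturated columns exert little feedback.** Let $\tilde f$ be $f$ with its argument clipped to $[-\Theta,\Theta]$. We claim that
$$t\,\big\|A\operatorname{diag}\big(\tilde f'(A^{\mathsf T}q)\big)A^{\mathsf T}\big\|\le\varepsilon\qquad\text{whenever }\|q\|\le3t.\tag{10}$$

For an integer $r\ge0$, let $J_r=\{l:|\langle A_l,q\rangle|\ge r\}$. Then $|J_r|r^2\le9\tau^2N\|A_{J_r}\|^2$. Combining (4) with (2) at $x=r^2/(324\tau^2)$ gives
$$\|A_{J_r}\|^2\le6+36(d/N)e^{-r^2/(324\tau^2)}.$$
The left side of (10) is at most $t\sum_{r\le\Theta}ae^{r+1}\|A_{J_r}\|^2$. By (9), this is at most a constant times
$$tae^\Theta+(tad/N)\,\tau e^{81\tau^2}\le e^{-\ell/2}+\mu^{-2}.$$
This proves (10) for large $C_\Lambda$.

In particular, $\Phi_i(q)=A_{-i}\tilde f(A_{-i}^{\mathsf T}q)$ is $(\varepsilon/t)$-Lipschitz on the ball.

**Step 2: few columns saturate.** Let $U=\{l:\max_s|\langle A_l,q_s\rangle|>\Theta\}$. Define $U^{(i)}$ in the same way from $q^{(i)}$, over $l\ne i$. Put $U_i=U\cup U^{(i)}\cup\{i\}$.

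Each $l\in U$ has $\Theta^2\le t\int_0^t\langle A_l,\dot q_s\rangle^2ds$, and similarly for $U^{(i)}$. Summing over $l$,
$$|U_i|\le1+18t^2\|A_{U_i}\|^2/\Theta^2\le(2+72\gamma^2\Lambda N/\ell)\,\|A_{U_i}\|^2.$$
So $U_i$ is small. Consequently $A_i^\perp:=A_i-P_{U_i\setminus\{i\}}A_i$ satisfies $\|A_i-A_i^\perp\|\lesssim\varepsilon$.

**Step 3: decoupling.** Let $\Delta=q-q^{(i)}$, $\psi=m_i-w_i$ and $\Psi(s)=\int_0^s\psi$. Then $\dot\Delta=\psi A_i-M_s\Delta$, where
$$M_s=\sum_{l\ne i}\Big(\int_0^1f'\big(\langle A_l,q_s^{(i)}+r\Delta_s\rangle\big)dr\Big)A_lA_l^{\mathsf T}\succeq0.$$
The terms with $l\in U_i$ annihilate $A_i^\perp$. By (10), the other terms sum to a matrix of norm at most $\varepsilon/t$.

The vector $e=\Delta-\Psi A_i^\perp$ satisfies
$$\dot e=-M_se+\psi(A_i-A_i^\perp)-\Psi M_sA_i^\perp.$$
The first term cannot increase $\|e\|$, so $\|e_s\|\lesssim\varepsilon\int_0^s|\psi|$. Take the inner product with $A_i$ and use $\|A_i^\perp\|^2=1+O(\varepsilon)$. We obtain
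$$\Big|\theta_i(s)-h_i(s)-\int_0^s(m_i-w_i)\Big|\le\frac12\int_0^s|m_i-w_i|.\tag{11}$$

Let $\bar h_i=\max_s|h_i(s)|\le\int_0^t|\dot h_i|$. Jensen's inequality over time gives
$$\mathbb E\bar h_i\le\tau,\qquad\mathbb E[e^{x\bar h_i}\mathbf 1_{\mathcal E}]\le2e^{9x^2\tau^2/2}\quad(x\ge0).\tag{12}$$
For $i>k$ we have $xtm_i\le x\tau\sqrt{\Lambda\ell_i}\le\ell_i/2+x^2\Lambda\tau^2/2$. Therefore
$$\sum_{i>k}e^{xtm_i}\le4d\,e^{x^2\Lambda\tau^2/2}.\tag{13}$$

We now bound the gain $\sum_i\mathbb E(2m_iw_i-w_i^2)$, averaged over $s\in[t/2,t]$. Call $i$ *regular* if $\bar h_i+2tm_i+1\le\Theta$.

**Step 4: regular coordinates.** For regular $i$, put $B_i=ae^{\bar h_i+2tm_i+1}$. By (9), $tB_i\le1/2$.

As long as $|\theta_i|\le\bar h_i+2tm_i+1$, we have $|w_i|\le B_i$. Then (11) gives the strictly better bound $|\theta_i|\le\bar h_i+\frac32t(m_i+B_i)$. By continuity, these bounds hold on all of $[0,t]$. In particular $i\notin U$.

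For $i\le k$ we have $B_i\le N^{-1/2}\le m_i$. These coordinates contribute at least $-3H_k$ in total.

For $i>k$, (11) gives $\theta_i\ge h_i+sm_i/2-\frac32tB_i$. Since $f'\le B_i$ on the relevant range,
$$2m_iw_i-w_i^2\ge2m_if(h_i+sm_i/2)-(1+3tm_i)B_i^2.$$
By (9), (12) and (13), the last terms have total expectation $O(g_0e^{C\Lambda\tau^2})$.

For the first term, we remove the restriction to $\mathcal E$, at a total cost of at most $2d\,\mathbb P(\mathcal E^c)$. The processes $h_i$ and $-h_i$ have the same law, and regularity depends only on $\bar h_i$. The addition formula for $\sinh$ therefore gives
$$\mathbb E\big[f(h_i+sm_i/2)\mathbf 1\{i\text{ regular}\}\big]\ge a\sinh(sm_i/2)\,\mathbb P(i\text{ regular})\ge0.$$

For $j/2<i\le j$ we have $2tm_i\le2\sqrt2\,\gamma\Lambda\ell\le\ell/6$ and $\mathbb E\bar h_i\le\ell/12$. By Markov's inequality, each such $i$ is regular with probability at least $1/2$. For $s\ge t/2$, the first terms therefore contribute at least
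$$\tfrac12\,\mu g_0e^{-82\tau^2}\sinh(\tau\mu/4).\tag{14}$$

**Step 5: irregular coordinates.** Let $I\supseteq U$ be the set of irregular coordinates. Each contributes at least $-m_i^2-2w_i^2$.

Write $w=\tilde f(\theta)+g$. Then $|\tilde f|\le N^{-1/2}$, and $g$ is supported on $U$. Put $\rho=A^{\mathsf T}(b-A\tilde f(\theta))$, so that $\dot\theta=\rho-A^{\mathsf T}Ag$. The antiderivative of $f-\tilde f$ that vanishes at zero is nonnegative. Hence
$$0\le\int_0^t\langle g,\dot\theta\rangle\,ds=\int_0^t\big(\langle g,\rho\rangle-\|Ag\|^2\big)ds.$$
Since $U$ is small, $\int_0^t\|g\|^2\lesssim\int_0^t\|\rho_I\|^2$.

To bound $\rho_i$, decompose it as
$$\rho_i=\big\langle A_i,b^{(i)}-\Phi_i(q^{(i)})\big\rangle+\|A_i\|^2\big(m_i-\tilde f(\theta_i)\big)-\big\langle A_i,\Phi_i(q)-\Phi_i(q^{(i)})\big\rangle.$$
The first term pairs $A_i$ with an independent vector whose norm is at most 4 on $\mathcal E$. The second is $O(m_i+N^{-1/2})$. The third is $O(\|\Delta\|/t)$ by Step 1.

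By monotonicity of $f$,
$$\tfrac d{ds}\tfrac12\|\Delta\|^2\le(m_i-f(\theta_i))(\theta_i-h_i)\le(m_i-f(h_i))\langle A_i,\Delta\rangle.$$
So $\|\Delta\|\le2t(m_i+ae^{\bar h_i})$. With (12) and $a\le N^{-1/2}e^{-82\tau^2}$, we get
$$\mathbb E[\rho_i(s)^4\mathbf 1_{\mathcal E}]^{1/2}\lesssim m_i^2+1/N.$$

By Cauchy–Schwarz, the time-averaged expected loss from $I$ is at most a constant times
$$\sum_i(m_i^2+1/N)\,\mathbb P(i\in I,\mathcal E)^{1/2}.$$
The terms with $i\le k$ sum to at most $2H_k$. For $i>k$, (12) with $x=8$ gives
$$\mathbb P(i\in I,\mathcal E)^{1/2}\lesssim(j/d)^2e^{144\tau^2+8tm_i}.$$
Also $m_i^2+1/N\le2e^{2tm_i}/N$. By (13), these terms sum to $O(g_0e^{C\Lambda\tau^2})$.

**Step 6: conclusion.** By (5) with the free parameter equal to 1, we have $\|w_s\|\lesssim N(1+\|b\|^2)$. All the costs of $\mathcal E^c$ thus total at most $C(N^2+d)e^{-cN}\le1/(Nd)\le g_0$.

Combining this with (14), the average gain over $s\in[t/2,t]$ is at least
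$$g_0\Big(\tfrac\mu2e^{-82\gamma^2\mu^2}\sinh(\gamma\mu^2/4)-Ce^{C\Lambda\gamma^2\mu^2}\Big)-CH_k\ \ge\ g_0e^{\gamma\mu^2/5}-CH_k.$$
The last inequality holds because $\gamma\Lambda$ is small and $\mu$ is large. Some deterministic $s$ does at least as well as the average. ∎

## Appendix C: Limits of the Permutation Oracle

Let $W$ be a uniformly random signed permutation of $m$. Permutation distributions are negatively associated [19]. In particular, the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of the expectations. Averaging over the signs first, we obtain
$$\mathbb Ee^{\langle r,W\rangle}\le\prod_{l}\frac1d\sum_i\cosh(r_lm_i)\qquad(r\in\mathbb R^d).\tag{15}$$

**Lemma 2.** *If $m_i^2\le\nu^2\ell_i$ for all $i$, then any observation $Y$ satisfies $\mathbb E\|\mathbb E[W\mid Y]\|^2\lesssim\nu^2I(W;Y)$, where $I$ denotes mutual information.*

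*Proof.* Each $W_l$ is symmetric, and $\mathbb Ee^{W_l^2/(2\nu^2)}\le4$. So (15) gives $\mathbb Ee^{\langle r,W\rangle}\le e^{C\nu^2\|r\|^2}$. By the Donsker–Varadhan inequality,
$$\langle r,\mathbb E[W\mid Y]\rangle\le\mathrm{KL}(P_{W\mid Y}\|P_W)+C\nu^2\|r\|^2.$$
Optimize over $r$ and take expectations. ∎

For $n$ regression samples, $I(W;X,y)\le\frac n2\log(1+\|W\|^2/\sigma^2)$, because the entropy of $y$ given $X$ is at most that of $y$.

We will also reveal to the oracle the positions and signs of $m_1,\dots,m_k$. What remains is the same problem for $(m_{k+1},\dots,m_d)$ in dimension $d-k$. If $G_n^{>k}$ is its Bayes gain, then
$$G_n^{\rm perm}\le H_k+G_n^{>k},\qquad R_n^{\rm perm}\ge V_k-G_n^{>k}.\tag{16}$$
In this smaller problem, $\ell_i$ is replaced by $\log\frac{e(d-k)}{i-k}\ge\ell_i$.

### C.1 Proof of Proposition 5

Suppose first that $\phi(k)\ge KnL$. Clip the entries of $W$ to $[-m_k,m_k]$. Clipping is 1-Lipschitz, so the clipped vector has Bayes risk at most $R_n^{\rm perm}$.

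Its squared norm is $E=km_k^2+V_k$. It satisfies the hypothesis of Lemma 2 with $\nu^2=E/\phi(k)$, because $im_i^2\le E$ for $i\ge k$. The mutual information is at most $nL/2$. So its Bayes risk is at least $(1-C/K)E$.

Now suppose that $\phi(k)<KnL$. Each $i>k$ satisfies either $m_i^2/\ell_i\le\sigma^2/(Kn)$ or $\phi(i)>2KnL$. In the second case $i>2k$, so $m_i^2\le2V_k/i$ and $m_i^2/\ell_i\le V_k/(KnL)$.

After the first $k$ entries are revealed, the mutual information is at most $\frac n2\min\{V_k/\sigma^2,L\}$. Lemma 2 gives $G_n^{>k}\lesssim V_k/K$. Apply (16). ∎

### C.2 Proof of Proposition 6

Work in the problem left after revealing $k$ entries. Put $\tilde\sigma^2=\sigma^2+V_k$ and $M=\beta\tilde\sigma^2\ge CnL$. For independent copies $W,W'$ of the remaining signal, let
$$\rho=\langle W,W'\rangle/\tilde\sigma^2,\qquad Q=\log\mathbb Ee^{M\rho}.$$

Applying Cauchy–Schwarz to the power series of $\cosh$ gives $\cosh(xx')-1\le(e^{x^2}-1)(e^{x'^2}-1)$. By (15),
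$$Q\le\frac1{d-k}\sum_{i,l>k}\big(\cosh(\beta m_im_l)-1\big)\le\frac1{d-k}\Big(\sum_{i>k}(e^{\beta m_i^2}-1)\Big)^2.$$
By (16), it suffices to show $G_n^{>k}\le18\tilde\sigma^2Q/M$. This is trivial if $Q\ge M/8$, so assume $Q<M/8$.

We adapt an argument of Reeves, Xu and Zadik [20]. Let $D_j$ be the KL divergence of the law of $j$ samples from the null law, under which the responses are $\mathcal N(0,\tilde\sigma^2)$ and independent of the covariates.

A distribution with mean $\bar y$ has divergence at least $\bar y^2/(2\tilde\sigma^2)$ from $\mathcal N(0,\tilde\sigma^2)$. The chain rule therefore gives $D_{j+1}-D_j\ge G_j^{>k}/(2\tilde\sigma^2)$. The Bayes gain is nondecreasing in $j$, so
$$\frac{nG_n^{>k}}{2\tilde\sigma^2}\le D_{2n}\le\log\mathbb E(1-\rho)^{-2n}.$$
The last step bounds KL by $\log(1+\chi^2)$. It uses the Gaussian identity that, under the null law, the one-sample likelihood ratios of $W$ and $W'$ have inner product $(1-\rho)^{-1}$.

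The law of $\rho$ is symmetric. For $|\rho|\le1/2$ and $x=\operatorname{artanh}\rho$,
$$\tfrac12\big[(1-\rho)^{-2n}+(1+\rho)^{-2n}\big]=\cosh^{2n}(x)\cosh(2nx)\le\cosh(8n\rho).$$
By Jensen's inequality, $\mathbb E\cosh(8n\rho)\le e^{8nQ/M}$.

For the remaining values, $1-|\rho|\ge\sigma^2/\tilde\sigma^2\ge e^{-L}$. They contribute at most
$$e^{2nL}\,\mathbb P(|\rho|>1/2)\le e^{2nL}\frac{Qe^{M/8}}{\cosh(M/2)-1}\le\frac QM.$$
Hence $D_{2n}\le9nQ/M$, as required. ∎

## Appendix D: Proof of Theorem 1

It suffices to treat $\delta\le1/10$ and to prove the bounds with $C\delta$ in place of $\delta$.

**Part (a).** Write $G=G_N^{\rm GF}$. Let $\Lambda\ge1$ be at least $1/\delta$ times the constant of Proposition 2. Let $k$ be the largest index with $Nm_k^2>\Lambda\ell_k$, or zero if there is none. Then $H_k\ge\Lambda\phi(k)/N$, so Proposition 2 gives
$$G\ge(1-2\delta)H_k.\tag{17}$$

If $V_k\le\delta\|w^\star\|^2$, this already gives $G\ge(1-3\delta)\|w^\star\|^2$. If $k>d/2$, then $\phi(d)\le2\phi(k)$, and Proposition 2 at index $d$ gives the same bound. So assume $k\le d/2$ and $V_k>\delta\|w^\star\|^2$. Then $\sigma^2+V_k\ge\delta$.

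Let $K$ be a large constant depending on $\delta$, and put $\beta=N/K$. For large $C_\delta$, Proposition 6 gives
$$G_n^{\rm perm}\le H_k+\frac{36Z^2}{\beta d},\qquad Z=\sum_{i>k}(e^{\beta m_i^2}-1).$$
In view of (17), it remains to show that $Z^2/(\beta d)\le\delta G$.

*Case 1: $Z\le4\beta\|w^\star\|^2$.* Since $\beta m_i^2\le\Lambda\ell_i/K$ for $i>k$, we also have $Z\lesssim\Lambda d/K$ when $K\ge2\Lambda$. By Proposition 1,
$$\frac{Z^2}{\beta d}\lesssim\min\Big\{\frac{N\|w^\star\|^4}{Kd},\ \frac{\Lambda\|w^\star\|^2}K\Big\}\lesssim\frac\Lambda KG.$$

*Case 2: $Z>4\beta\|w^\star\|^2$.* The indices with $\beta m_i^2<1$ contribute at most $2\beta\|w^\star\|^2\le Z/2$. Group the other indices by the integer part $r\ge1$ of $\beta m_i^2$. If $j$ is the largest index in group $r$, that group contributes at most $je^{r+1}\le e^{1-r}je^{2\beta m_j^2}$.

Summing over $r$, some $j>k$ with $\mu^2=Nm_j^2\ge K$ satisfies $Z\lesssim je^{2\mu^2/K}$. For $K\ge\max\{C_\Lambda,8/c_\Lambda\}$, Proposition 4 and (17) give
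$$\frac{Z^2}{\beta d}\lesssim Ke^{4\mu^2/K}\frac{j^2}{Nd}\le Ke^{-c_\Lambda\mu^2/2}(G+CH_k)\lesssim Ke^{-c_\Lambda K/2}G.$$

In both cases the bound is at most $\delta G$ once $K$ is large.

**Part (b).** Apply Proposition 5 with $K=C/\delta$, call its index $k^\circ$, and put $k=\min\{k^\circ,n\}$. If $k=n<k^\circ$, then $V_k\le R_n^{\rm LS}$. In all cases, therefore,
$$V_k\le\max\{(1+\delta)R_n^{\rm perm},R_n^{\rm LS}\}.$$
If $k=0$, take $t=0$.

Otherwise we check the hypotheses of Proposition 3. First, $k(\ell_k+L)\le(2K+1)nL$. Second, if $k=k^\circ$, then $m_k^2\ge\sigma^2(\ell_k+L)/(2KnL)$. If instead $k=n<k^\circ$, then $\ell_k\le2KL$ and $m_k^2\ge\sigma^2/(Kn)$. So both hypotheses hold for large $C_\delta$.

Finally,
$$\frac{k\sigma^2}{Kn}\le\sum_i\min\{m_i^2,\sigma^2/n\}\le R_n^{\rm LS}.$$
The additive term in Proposition 3 is thus at most $\delta R_n^{\rm LS}$ for large $C_\delta$. ∎

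## Appendix E: Proofs of Theorems 2 and 3

### E.1 Proof of Theorem 2

We use the scaling of the statement. Clearly $R_n^{\rm LS}\le1/(4s)$.

There are at most $(2es)^k$ signed permutations of $w^\star$. One that differs from the truth by $h$, with $\|h\|^2\ge1/100$, fits the data at least as well with probability at most
$$\mathbb Ee^{-\|Xh\|^2/(8\sigma^2)}=\big(1+s\|h\|^2/4\big)^{-n/2}\le(400/s)^{2k}.$$
Maximum likelihood therefore has risk at most $1/100+4(2e\cdot400^2/s)^k\le1/50$.

Now let $N\le nL/500\le k\log(s)/100$, and put $r=\frac12\sqrt{\log s}$. For large $s$, a standard Gaussian exceeds $r$ with probability at least $s^{-1/4}$. Consider the $d-k$ columns $X_l$ outside the support. The VC inequality for half-spaces [21, Theorem 8.3.23] bounds the expected uniform deviation of their empirical frequencies by $C\sqrt{N/(d-k)}\lesssim\sqrt{\log(s)/s}$. So, with probability at least $0.9$, every unit vector $q$ has $\langle X_l,q\rangle>r$ for at least $k$ of these columns.

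Also with probability at least $0.9$, the support columns have squared operator norm at most $8(N+k)\le kr^2/2$. Then every unit $q$ has $|\langle X_l,q\rangle|\le r$ for at least $k/2$ support columns.

On both events, consider $w=f(A^{\mathsf T}q_t)$ for any $a$ and $t$. We can pair at least $k/2$ support coordinates $l$ with distinct coordinates $l'$ outside the support such that $|w_{l'}|\ge|w_l|$. Each pair has error at least
$$(w_l-k^{-1/2})^2+w_l^2\ge1/(2k).$$
The risk is therefore at least $0.8/4=1/5$. ∎

### E.2 Proof of Theorem 3

Fix a large $\mu$ depending on $K$, and let $d$ be large. Take $n=\lceil\log^2d\rceil$, $w^\star=(\mu/\sqrt n)e_1$ and $\sigma^2=1-\mu^2/n$.

Gradient flow is equivariant. So Proposition 4 with $\Lambda=1$, $k=0$ and $j=1$ gives
$$G_n^{\rm perm}\ge G_n^{\rm GF}\ge e^{c\mu^2}/(nd).$$

For $w_s^\infty$, use $1-e^{-2x}\le2(1-e^{-x})$ in (6) and maximize over $1-e^{-x}$ at each eigenvalue. The gain is at most
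$$\frac{N\|w^\star\|^4}{\sigma^2d}\le\frac{2K\mu^4}{nd}.$$
For large $\mu$, this is at most $G_n^{\rm perm}/K$.

Now let $w=w_T^\circ$ and $J=J_T$. Every $l\in J$ has $|\langle A_l,q_T^\circ\rangle|=1$, so $|J|\le N$ almost surely.

Let $\mathbb P_0$ be the law of the data when the signal is zero. Let $\mathcal F$ be the event that
$$\max_l\|A_l\|\le2,\qquad\|A^{\mathsf T}b\|_\infty\ge N^{-1/2},\qquad d^{-1/4}\le\frac{d\mathbb P}{d\mathbb P_0}\le d^{1/4}.$$
Given the first column, the log-likelihood ratio is Gaussian under either law. Its mean and variance are $O(K\mu^2)$ when $\|A_1\|\le2$. Since $N\ge\log^2d$, the event $\mathcal F$ has probability at least $1-d^{-3}$ under both laws.

The first column to enter the support attains $\|A^{\mathsf T}b\|_\infty$, and $\|Aw_T^\circ\|$ is nondecreasing. On $\mathcal F\cap\{J\ne\emptyset\}$ we therefore have
$$\frac1{2\sqrt N}\le\|Aw\|\le2\sqrt N\|w\|,$$
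so $\|w\|\ge1/(4N)$.

Put $\pi=\mathbb P_0(J\neq\emptyset)$. By symmetry, $\mathbb P_0(1\in J)\le\pi N/d$. Pointwise, $2\langle w,w^\star\rangle-\|w\|^2$ is at most 1 if $1\in J$, and equals $-\|w\|^2$ otherwise. Changing measure on $\mathcal F$, the gain is at most
$$d^{-3}+\pi Nd^{-3/4}-(4N)^{-2}d^{-1/4}\big(\pi/2-d^{-3}\big)\le2d^{-3}.$$
For large $d$, this is at most $G_n^{\rm perm}/K$. ∎
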